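\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Cr}{\mathsf{C}}
\newcommand{\Di}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uM}{\underline{M}}

\title{Credit and Discount-Based Congestion Pricing\\ vs.\ Optimal Dynamic Toll Relief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Express lane operators can assist low-income drivers through credit-based congestion pricing (CBCP) or discount-based congestion pricing (DBCP). Prior work compares the two with each other, for users who know all of their future values of time (VoTs). We compare both with the best dynamic policy, for users who may learn their private VoTs only day by day. A dynamic policy may condition prices and access on a user's entire history, but never pays out cash. We consider non-atomic users on fixed routes, hold the lane flows fixed, and measure the societal benefit of the express lanes, weighting eligible users at least as heavily as toll revenue. Let $\Cr$ and $\Di$ be the best equilibrium benefits under credits and under discounts. Here a discount is a price schedule that depends only on the current trip; on a single highway segment, two discount rates per period suffice. If VoTs are independent across periods within each observable eligible group, we prove that no policy exceeds $\frac43(\Cr+\Di)$, for any horizon and any finitely supported VoT distributions. The better of the two instruments is thus within a factor $8/3$ of optimal. In the same setting, we show that the most a policy can add to the better instrument is of order $\min\{\Di,\sqrt{\Cr\Di}\}$, with matching examples. In particular, an instrument that wins the comparison by a wide margin is nearly optimal, yet a hybrid can be worth more than $\Cr+\Di$. Finally, on a single segment with constant flow and a single user group, a constant-factor guarantee also holds when VoTs persist and are redrawn at an arbitrary constant rate. No such guarantee holds under general serial correlation.
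\end{abstract}

\section{Introduction}
\label{sec:intro}

Tolled express lanes keep part of a congested highway moving, but their benefits go mostly to drivers who can afford the toll. Two remedies are in use. Under \emph{credit-based} congestion pricing (CBCP), an eligible driver receives a budget to spend on tolls over some horizon. Under \emph{discount-based} congestion pricing (DBCP), she pays a reduced toll on each trip. Chiu, Jalota, and Pavone \cite{CJP} placed both in a common routing model and showed that either can outperform the other. They closed by asking for new mechanisms, such as hybrids of credits and discounts, that improve on both.

The value of such a search depends on how much is lost by offering only a credit or a discount. This is hardest to assess in the very situation that credits are meant for. A monthly budget lets a commuter save for a morning on which she is running late, and she does not know which morning that will be. The models in \cite{CJP, JLBP} give users advance knowledge of their values of time (VoTs). When VoTs are instead learned over time, an operator can trade access today against privileges whose worth the user does not yet know. Expiring credits, passes, karma balances, and discounts earned by past restraint all work in this way. A comparison between credits and discounts does not by itself say whether the winner is anywhere near the best of these alternatives.

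We show that it is, when VoTs vary independently from day to day. Section \ref{sec:related} reviews related work. Section \ref{sec:model} presents the model, in which users travel on fixed routes, policies never pay out cash, and eligible users are weighted at least as heavily as revenue. Policies are compared at equal lane flows, at which every express lane is in use and saves time. We write $\OPT$, $\Cr$, and $\Di$ for the best societal benefit attained in equilibrium by arbitrary policies, by credits, and by discounts. Our contributions are as follows.
\begin{enumerate}
\item In Section \ref{sec:main}, for VoTs that are independent across periods within each observable eligible group, we prove that $\OPT\le\frac43(\Cr+\Di)$. The bound holds for every horizon and any fixed amount of foresight, and needs no regularity of the VoT distributions. The credit is that of \cite{CJP}, with one budget per group: it is spent at the tolls that everyone faces and can be supplemented out of pocket. On a single segment, the discount needs only two rates per period.

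\item In Section \ref{sec:hybrid}, under the same assumption, we determine up to constant factors the largest possible gain over the better instrument. It is of order $\Di$ when credits win, and of order $\sqrt{\Cr\Di}$ when discounts win. The second rate is attained by a hybrid that lets users choose between free access now and a discount later. This hybrid can be worth more than the best credit and the best discount combined.

\item In Section \ref{sec:persistent}, we let each user's VoT persist until it is redrawn, which happens at an arbitrary constant rate. This connects independent VoTs to the time-invariant VoTs emphasized in \cite{CJP, JLBP}. For a single segment with constant flow and a single group, we prove a constant-factor guarantee that is uniform in the rate. We also show that general serial correlation admits no constant factor.
\end{enumerate}
Section \ref{sec:conclusion} concludes, and the appendices contain the deferred proofs.

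\paragraph{Notation}
We write $[T]:=\{1,\dots,T\}$ and $z_+:=\max\{z,0\}$, applied componentwise to vectors. The all-ones vector is $\one$. For a sequence $v$, we write $v_{\le t}:=(v_1,\dots,v_t)$, and define $v_{<t}$ and $v_{>t}$ similarly.

\section{Related Work}
\label{sec:related}

Jalota et al.\ \cite{JLBP} introduced the mixed-economy model of non-tradeable express lane credits, and remarked that users may lack full information about their future VoTs. Chiu et al.\ \cite{CJP} added out-of-pocket payments and discounts. They characterized equilibria on general networks and compared the two instruments on a single edge. We adopt their societal objective and their form of credit. Neither paper bounds the performance of policies outside these classes.

Maximizing users' benefit net of payments is known in mechanism design as money burning \cite{HR}. With one private parameter, optimal redistributive mechanisms are well understood, including the role of rationing at a low price \cite{DKA} and of topping up at a market price \cite{KW}. Our reduction to two discount rates is a standard argument from this literature. With several private parameters, logarithmic approximations to first-best welfare appear in \cite{GL, ESS}, and Goldner, Lundy, and Tsilivis \cite{GLT} give a constant-factor approximation to optimal utility for unit-demand buyers.

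The closest work is that of Cai, Li, and Wu \cite{CLW}. For the allocation of items with independent values, they show that the better of artificial currency and separate selling approximates optimal consumer surplus within a factor $3$ for additive buyers and $3.80$ for submodular buyers. This parallels the theorem of Babaioff et al.\ \cite{BILW} for revenue. They split the optimum into a stable part, captured by the currency, and a variation, captured by separate selling. Our proof has the same outline. The difference is that our benchmark includes mechanisms that exploit the gradual arrival of information, while our users must spend their credit without seeing the future. Section \ref{sec:hybrid} shows that such mechanisms have a source of gain that depends on this lack of foresight. We also treat serially correlated values, and ineligible users who share the tolls. The constants are not directly comparable, since \cite{CLW} has finitely many buyers, indivisible items, and a guarantee at every equilibrium.

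Linking many decisions through a budget is known to approach efficiency as the horizon grows \cite{JS, GBI}. So do mechanisms based on promised utility as agents become patient \cite{BGS}, and karma schemes bring related ideas to commuting \cite{CARMA}. Our bounds hold for every horizon, including those for which efficiency is far out of reach. Methodologically, we track a user's promised utility, as in dynamic contracting \cite{TW}, and we restrict a mechanism to one period in the manner of the marginal mechanisms of Hart and Nisan \cite{HN}. The main additional ingredient is an inequality for the shadow price of credit along a user's history (Proposition \ref{prop:credit}).

\section{Relief Policies and Their Equilibria}
\label{sec:model}

We describe the traffic model (Sec.\ \ref{subsec:setup}), the policies to be compared (Sec.\ \ref{subsec:policies}), and the objective (Sec.\ \ref{subsec:objective}).

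\subsection{Setup}
\label{subsec:setup}

Each edge $e$ of a network has an express lane with latency function $\ell_{e,1}$ and an untolled general purpose lane with latency function $\ell_{e,2}$. Non-atomic users belong to finitely many groups, which are either eligible ($g\in\G_E$) or ineligible ($g\in\G_I$). The operator observes the group of an eligible user, for instance her route and income bracket. Group $g$ has mass $\pi_g$ and travels a fixed route in each period $t\in[T]$, choosing a lane on each edge. This covers the single-edge network on which \cite{CJP} compare credits and discounts, as well as corridors with many ramps.

Each user has a private VoT profile $v=(v_1,\dots,v_T)$, drawn from a distribution that depends on her group and has finite support in $(0,\infty)^T$. There is no aggregate uncertainty. In period $t$ she knows $v_{\le r(t)}$, where $r$ is a fixed nondecreasing function with $t\le r(t)\le T$. The case $r(t)=T$ is the full foresight of \cite{CJP}, and $r(t)=t$ is day-by-day learning.

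Let $x=(x_{e,t})$ denote the express lane flows, and let $\bar x_e$ be the total mass of users whose route contains $e$. The express lane saves
\[
\Delta_{e,t}:=\ell_{e,2}(\bar x_e-x_{e,t})-\ell_{e,1}(x_{e,t})
\]
units of time, which a user values at $w_{e,t}:=v_t\Delta_{e,t}$. A \emph{plan} $y=(y_{e,t})$ specifies an express lane share in $[0,1]$ for each edge of her route and each period, with $y_t:=(y_{e,t})_e$ depending only on $v_{\le r(t)}$. Shares may be read as probabilities. The \emph{gross value} of the plan is $w\cdot y$, and the user's \emph{benefit} is her gross value minus her payments. Vectors that concern one user are indexed by the edges of her route, and are padded with zeros when added across groups.

\subsection{Dynamic, Discount-Based, and Credit-Based Policies}
\label{subsec:policies}

\begin{definition}[\textbf{Relief Policy}]
A relief policy consists of tolls $\tau=(\tau_{e,t})\ge0$ and a mechanism for each eligible group. In each period, the user sends a message and is assigned express lane shares as a function of her messages so far. Her bill is a nonnegative function of all her messages, and some sequence of messages has zero bill. In addition, every user, eligible or not, may buy further shares at the tolls $\tau$ in any period.
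\end{definition}

The message sets and functions are arbitrary. Randomized mechanisms add nothing, because users are risk neutral: one may ask for VoTs and assign the mean shares and bills. The substantive restriction is that relief is given in kind, which excludes cash transfers and the resale of credits.

\begin{definition}[\textbf{Equilibrium}]
An equilibrium with flows $x$ divides each group among finitely many strategies, each of which maximizes expected benefit given the time savings at $x$, so that the total express lane use equals $x$.
\end{definition}

Given an equilibrium, let $y^g$ be the plan of group $g$ averaged over its strategies, let $V_g:=w\cdot y^g$, and let $u_g\ge0$ be the expected benefit of a member of $g$. We single out two classes of policies.

A \emph{discount policy} has no memory. In each period, an eligible user selects shares and a price from a menu that depends only on her group and the period, and that includes zero shares at zero price. For single-edge routes, a \emph{two-tier DBCP policy} is a discount policy that, for each group and period, charges $(1-\alpha)\tau_{e,t}$ per unit up to some share $\nu$, and $(1-\alpha')\tau_{e,t}$ per unit beyond it, where $1\ge\alpha\ge\alpha'\ge0$. Equivalently, the deeper discount is offered with probability $\nu$. The DBCP policies of \cite{CJP} have $\alpha=\alpha'$.

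A \emph{CBCP policy} gives each member of $g\in\G_E$ a budget $B_g\ge0$. She chooses her shares freely and pays $(\tau\cdot y-B_g)_+$. With one eligible group, this is the CBCP policy of \cite{CJP}.

\subsection{Societal Benefit}
\label{subsec:objective}

Let $U_E$ and $U_I$ be the total expected benefits of eligible and ineligible users, and let $R$ be the total of all payments. The \emph{societal benefit} of an equilibrium is
\[
W:=U_E+\lambda_IU_I+\rho R,\qquad \lambda_I\ge0,\quad 0\le\rho\le1.
\]
With weights $(\lambda_E,\lambda_I,\lambda_R)=(1,\lambda_I,\rho)$, the societal cost $f_{\boldsymbol\lambda}$ of \cite{CJP} equals a term that depends only on $x$, minus $W$. That term is the weighted cost of all trips at the travel times of the general purpose lanes. The condition $\rho\le1$ says that a dollar is worth at least as much to an eligible user as to the operator. Note that $W\ge U_E\ge0$.

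Call $x$ \emph{admissible} if it is the flow of an equilibrium of some relief policy, and $x_{e,t}>0$ and $\Delta_{e,t}>0$ for all $e,t$. For admissible $x$, let $\OPT$, $\Cr$, and $\Di$ be the suprema of $W$ over equilibria with flows $x$ of relief policies, CBCP policies, and discount policies, respectively. They are finite, since expected payments never exceed expected gross values.

\begin{remark}
Policies with equal flows produce the same travel time on every lane, so differences in $W$ are exactly differences in societal cost. Our bounds hold at every admissible $x$, and hence at whichever such flow an optimal policy selects. Our multiplicative factors refer to the benefit $W$, not to the total cost $f_{\boldsymbol\lambda}$.
\end{remark}

\section{Credits and Discounts vs.\ Optimal Policies}
\label{sec:main}

We state the main guarantee in Sec.\ \ref{subsec:guarantee}. We then study what discounts (Sec.\ \ref{subsec:discounts}) and credits (Sec.\ \ref{subsec:credits}) can recover from an arbitrary policy, and combine the two in Sec.\ \ref{subsec:combine}.

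\subsection{Main Guarantee}
\label{subsec:guarantee}

\begin{assumption}\label{as:indep}
Within each eligible group, $v_1,\dots,v_T$ are independent. They need not be identically distributed.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:indep}, at every admissible flow,
\begin{align}
\OPT&\le\frac{4}{3+\rho}\big(\Di+(1-\rho)\Cr\big)\le\frac43(\Cr+\Di), \label{eq:main1}\\
\OPT&\le\Cr+3\Di, \label{eq:main2}\\
\OPT&\le\Di+2\sqrt{\Cr\Di}\qquad\text{if }\Cr\le\Di. \label{eq:main3}
\end{align}
\end{theorem}

In words, the better instrument always secures $3/8$ of the optimal benefit. This share increases to one as the weight on revenue approaches the weight on eligible users. By \eqref{eq:main2} and \eqref{eq:main3}, it also tends to one as $\Cr/\Di$ tends to zero or to infinity. An operator who has compared only credits and discounts can therefore bound the value of every other policy.

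\subsection{What Discounts Recover}
\label{subsec:discounts}

We first erase the memory of a policy while preserving, on average, who uses the express lanes.

\begin{proposition}\label{prop:projection}
Under Assumption \ref{as:indep}, for every equilibrium of a relief policy with admissible flows $x$, there is an equilibrium of a discount policy, called its \emph{projection}, with the same tolls and flows. In the projection, ineligible users act as before, and each eligible group $g$ has the same expected gross value as before. Its expected benefit $u_g^D$ satisfies
\begin{equation}\label{eq:projection}
u_g-u_g^D\le\E\min\{V_g,u_g\}.
\end{equation}
\end{proposition}

\begin{proof}(\textbf{Sketch})
A user's conditional expected benefit is a martingale as her VoTs are revealed. Because she can misreport, its decrease in period $t$ is at most the expected rent of a mechanism for that period alone. Averaging these mechanisms over histories gives the menus. See Appendix \ref{app:projection} for the full proof.
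\end{proof}

The truncation in \eqref{eq:projection} is the point of the proposition. Memory can add much only if a substantial part of the group obtains gross value comparable to the mean benefit. A budget given equally to all members of the group is suited to this case.

On a single segment, the menus can be taken to be simple.

\begin{proposition}\label{prop:twotier}
Suppose every eligible route is a single edge. For every equilibrium of a discount policy with admissible flows, some two-tier DBCP policy has an equilibrium with the same tolls and flows and at least the same societal benefit. This does not require Assumption \ref{as:indep}.
\end{proposition}

\begin{proof}
See Appendix \ref{app:twotier}.
\end{proof}

\subsection{What Credits Recover}
\label{subsec:credits}

We set each budget just below the cost, at the new tolls, of the group's average express lane use under the original policy. The tolls are chosen to restore the original flows.

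\begin{proposition}\label{prop:existence}
Let $x$ be admissible, let $\varepsilon\in(0,1)$, and let $q^g\ge0$ be vectors with $\sum_{g\in\G_E}\pi_gq^g\le x$. There are tolls $\tau$ such that the CBCP policy with budgets $B_g=(1-\varepsilon)\,\tau\cdot q^g$ has an equilibrium with flows $x$ in which each group follows a single plan.
\end{proposition}

\begin{proof}
See Appendix \ref{app:existence}.
\end{proof}

Such a budget nearly covers the original plan on average. It may fall far short for a particular user, who moreover does not know in advance whether it will. The next result shows that the truncated value in \eqref{eq:projection} is nevertheless controlled by the benefit of the credit.

\begin{proposition}\label{prop:credit}
Consider an equilibrium of a CBCP policy with admissible flows, in which each group follows a single plan. The expected benefit of a member of an eligible group $g$ can be written as $A_g+L_g$, where $A_g,L_g\ge0$ have the following properties.
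\begin{enumerate}
\item For any VoT distribution, any $\theta\ge0$ and $\varepsilon\in[0,1)$, and any plan $y'$ with $(1-\varepsilon)\,\E[\tau\cdot y']\le B_g$,
\[
\E\min\{w\cdot y',\theta\}\le A_g+\sqrt{\theta L_g/(1-\varepsilon)}.
\]
\item Under Assumption \ref{as:indep}, $A_g$ is at most her expected benefit in the projection of this CBCP equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}(\textbf{Sketch})
The term $L_g$ is the budget valued at its shadow price, and $A_g$ is the surplus on trips worth more than their shadow cost. The shadow price is a martingale, which allows us to apply the Cauchy--Schwarz inequality along the user's history. See Appendix \ref{app:credit} for the full proof.
\end{proof}

\subsection{Combining the Two Instruments}
\label{subsec:combine}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix an equilibrium of a relief policy with flows $x$ and societal benefit $W$. Let $W^D$ and $U_E^D$ refer to its projection. Payments equal gross value minus benefit, and the projection preserves gross values and the outcomes of ineligible users. Hence
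\begin{equation}\label{eq:accounting}
W=W^D+(1-\rho)(U_E-U_E^D).
\end{equation}
Apply Proposition \ref{prop:existence} with $q^g=\E y^g$, and apply Proposition \ref{prop:credit} to the resulting CBCP equilibrium with $y'=y^g$ and $\theta=u_g$. Put $A:=\sum_{g\in\G_E}\pi_gA_g$ and $L:=\sum_{g\in\G_E}\pi_gL_g$. By \eqref{eq:projection} and the Cauchy--Schwarz inequality,
\[
U_E-U_E^D\le\sum_{g\in\G_E}\pi_g\Big(A_g+\sqrt{u_gL_g/(1-\varepsilon)}\Big)\le A+\sqrt{WL/(1-\varepsilon)}.
\]
The CBCP equilibrium and its projection both have flows $x$, so $A+L\le\Cr$ and $A\le\Di$. Letting $\varepsilon\to0$ along a sequence on which $(A,L)$ converges, we obtain $A,L\ge0$ with
\begin{equation}\label{eq:key}
W\le\Di+(1-\rho)\big(A+\sqrt{WL}\big),\qquad A+L\le\Cr,\qquad A\le\Di.
\end{equation}

Using $\sqrt{WL}\le L+W/4$ gives $W\le\Di+(1-\rho)(\Cr+W/4)$, which yields \eqref{eq:main1}. Using $\sqrt{WL}\le(W+L)/2$ gives $W\le2\Di+2A+L\le\Cr+3\Di$, which yields \eqref{eq:main2}. Finally, if $\Cr\le\Di$, then $A+W\le\Di+\frac83\Di\le4\Di$, and so
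\[
A+\sqrt{WL}\le\sqrt{(A+W)(A+L)}\le2\sqrt{\Cr\Di}.
\]
This yields \eqref{eq:main3}.
\end{proof}

\begin{remark}
The credit in this proof preserves the value that the lanes originally created for ineligible users. Let $q^I$ be their original total flow. They can repeat their plans at a cost of $\tau\cdot q^I$ under the new tolls, while revenue is at least $\tau\cdot x-\sum_g\pi_gB_g\ge\tau\cdot q^I$. Thus $U_I+R$ under the credit is at least their original gross value.
\end{remark}

\section{The Value of Hybrid Policies}
\label{sec:hybrid}

We now ask how much a new mechanism can gain over both instruments. For $c,d>0$, let $\Omega(c,d)$ be the supremum of $\OPT$ over all instances and admissible flows that satisfy Assumption \ref{as:indep}, $\Cr\le c$, and $\Di\le d$.

\begin{theorem}\label{thm:sharp}
For all $c,d>0$, we have $\Omega(c,d)\ge c+d$ and
\[
\frac17\min\big\{d,\sqrt{cd}\big\}\;\le\;\Omega(c,d)-\max\{c,d\}\;\le\;3\min\big\{d,\sqrt{cd}\big\}.
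\]
The lower bounds already hold for a single edge, a single eligible group, day-by-day learning, and $\rho=0$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

The first bound shows that neither instrument has a constant-factor guarantee on its own. It also places the worst case of $\OPT/\max\{\Cr,\Di\}$ between $2$ and $8/3$. We do not determine its exact value.

The second bound shows that $\Omega(c,d)>c+d$ whenever $c<d/49$, and that no inequality $\OPT\le\Di+\kappa\Cr$ holds with a constant $\kappa$. The example has two periods. Each user chooses between free access today and a discount tomorrow. A user with a low VoT today keeps the discount, since she may turn out to need it. Tomorrow's discount thus sorts today's users without taking any money from them. The example relies on the absence of foresight, as users who knew that they would not need the discount would all claim the free access.

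\begin{remark}\label{rem:tiers}
The second tier in Proposition \ref{prop:twotier} is necessary. Appendix \ref{app:sharp} contains one-period instances in which a single discount rate yields no benefit and credits yield arbitrarily little, while two tiers yield a fixed positive benefit.
\end{remark}

\section{Persistent Values of Time}
\label{sec:persistent}

A commuter's circumstances may last for days or weeks. We next study VoTs that change at private random times, in a stationary version of the single-group setting of \cite{CJP}.

\begin{assumption}\label{as:sticky}
Suppose that:
\begin{enumerate}
\item The network is a single edge, the population is one eligible group of unit mass, and the flow $x_t$ is the same in every period.
\item Users learn their VoTs day by day, and $v_1$ has distribution $F$. In each later period, independently of the past, the VoT is redrawn from $F$ with probability $\delta\in[0,1]$ and is otherwise unchanged.
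\end{enumerate}
\end{assumption}

The case $\delta=0$ gives time-invariant VoTs, and $\delta=1$ gives independent ones. In between, a policy can use past behavior to predict a user's current VoT.

\begin{theorem}\label{thm:sticky}
Under Assumption \ref{as:sticky}, at every admissible flow and for all $F$, $\delta$, and $T$, we have $\OPT\le26\,\Cr+2\,\Di$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:sticky}.
\end{proof}

We have not tried to optimize these constants. Some restriction on serial correlation is unavoidable.

\begin{proposition}\label{prop:correlated}
The ratio $\OPT/(\Cr+\Di)$ is unbounded over single-edge instances with one eligible group whose VoTs are independent only conditionally on a private, two-valued type.
\end{proposition}

\begin{proof}
See Appendix \ref{app:correlated}.
\end{proof}

In that example, most members of the group never value the lane highly but spend a free budget anyway. A credit with a small copayment excludes them.

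\section{Conclusion and Future Work}
\label{sec:conclusion}

For fixed routes, equal lane flows, and VoTs that are independent across periods within observable groups, the better of a credit and a discount attains at least $3/8$ of the benefit of any dynamic in-kind relief policy, provided that eligible users weigh at least as much as revenue. The largest possible gain from other policies is of order $\min\{\Di,\sqrt{\Cr\Di}\}$. A constant-factor guarantee also holds in a stationary model of persistent VoTs.

Several questions remain. The exact worst-case factor lies between $2$ and $8/3$. With route choice, tolls on express lanes alone need not restore the flows on general purpose lanes, so Proposition \ref{prop:existence} would need a replacement. Finally, Proposition \ref{prop:correlated} suggests asking whether credits with copayments recover a constant factor when users have hidden permanent types.

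\appendix

\section{Section \ref{sec:main} Proofs}

\subsection{Proof of Proposition \ref{prop:projection}}
\label{app:projection}

Fix an eligible group and drop its index. Let $y(v)$ and $p(v)\ge0$ be its shares and total payment, including purchases at the tolls, averaged over its strategies. Define
\[
M_t:=\E[w\cdot y-p\mid v_{\le t}],\qquad \bar y_t:=\E[y_t\mid v_{\le t}].
\]
Then $M_0=u$ and $M_T\le V$. For fixed $v_{<t}$, write $M_t(s)$, $\bar y_t(s)$, and $w_t(s)$ for the values at $v_t=s$.

Let $s,s'$ be in the support of $v_t$. A user who observes $(v_{<t},s)$ can act from then on exactly as she would have with $s'$ in place of $s$. Her actions before learning $v_t$ are the same in both cases, and by independence so is the law of $v_{>t}$. In period $t$, she can also buy all remaining shares that she values above the toll. Every strategy in use is optimal, so this deviation is not profitable. Averaging over strategies gives
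\begin{equation}\label{eq:IC}
M_t(s)\ge M_t(s')+\big(w_t(s)-w_t(s')\big)\cdot\bar y_t(s')+\big(w_t(s)-\tau_t\big)_+\cdot\big(\one-\bar y_t(s')\big).
\end{equation}
Define the following function of $v_{<t}$:
\[
\uM_t:=\max_{s'}\big[M_t(s')-w_t(s')\cdot\bar y_t(s')\big].
\]
Taking the maximizing $s'$ in \eqref{eq:IC}, and using $w_t\ge(w_t-\tau_t)_+$, we obtain
\begin{equation}\label{eq:floor}
M_t(s)-\uM_t\ge\big(w_t(s)-\tau_t\big)_+\cdot\one\ge0.
\end{equation}

\paragraph{The menus.}
With expectations taken over $v_{<t}$, set $h_t(s):=\E[M_t(s)-\uM_t]$ and $X_t(s):=\E[\bar y_t(s)]$. In period $t$, offer the zero option and, for each $s$, the shares $X_t(s)$ at the price $w_t(s)\cdot X_t(s)-h_t(s)$. These prices are nonnegative by the definition of $\uM_t$.

A user with VoT $s$ gets benefit $h_t(s)$ from option $s$. The averages of \eqref{eq:IC} and \eqref{eq:floor} over $v_{<t}$ say that no option, followed by any purchases at the tolls, gives her more. By independence, $X_t(s)=\E[y_t\mid v_t=s]$. When every user selects her own option, the group's flows and expected gross value are therefore unchanged. Ineligible users face the same tolls and time savings as before. We thus have an equilibrium with flows $x$, and
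\begin{equation}\label{eq:uD}
u^D=\sum_{t=1}^T\E[M_t-\uM_t].
\end{equation}

\paragraph{The bound.}
Let $a_t:=M_{t-1}-\uM_t=\E[M_t-\uM_t\mid v_{<t}]$. By \eqref{eq:floor}, we have $a_t\ge0$ and $M_t\ge M_{t-1}-a_t$. Hence $V\ge M_T\ge u-\sum_ta_t$, and so $\min\{V,u\}\ge u-\sum_ta_t$. Taking expectations and using \eqref{eq:uD} proves \eqref{eq:projection}. \qed

\subsection{Proof of Proposition \ref{prop:twotier}}
\label{app:twotier}

Under a discount policy, a user's problem separates across periods. Fix a group and a period, with toll $\tau$. Let $w^1<\dots<w^n$ be the possible values of the time saving, and put $w^0:=0$. Let $X_i$ and $u_i$ be the mean share and the benefit in this period of users with value $w^i$.

Users with adjacent values can copy each other, so for $i\ge2$,
\[
(w^i-w^{i-1})X_{i-1}\le u_i-u_{i-1}\le(w^i-w^{i-1})X_i.
\]
Also $u_1\le w^1X_1$, because prices are nonnegative. In particular, $X_i$ is nondecreasing. With $X_0:=0$ and $X_{n+1}:=1$, the numbers $\nu_i:=X_i-X_{i-1}$, $i\in[n+1]$, form a probability vector. Summing the upper bounds gives
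\begin{equation}\label{eq:layers}
u_j\le\sum_{i\le j}\nu_i(w^j-w^{i-1}).
\end{equation}
A user whose value exceeds $\tau$ takes a full share. Hence $\nu_i>0$ implies $w^{i-1}\le\tau$.

Let rule $i$ charge the price $w^{i-1}$ and serve exactly those users whose value exceeds it. The mixture $\nu$ of these rules reproduces the shares $X_j$, and by \eqref{eq:layers} it gives at least the benefits $u_j$. The contribution of the group and period to $W$ is $(1-\rho)$ times benefit plus $\rho$ times gross value, so it does not decrease.

This contribution is linear in $\nu$. Maximize it over probability vectors supported on $\{i:w^{i-1}\le\tau\}$ that give the same flow. There are two equality constraints, so some optimum is supported on at most two indices $i\le j$. Charge $w^{i-1}$ per unit up to the share $\nu_i$, and $w^{j-1}$ per unit beyond it. Both prices lie in $[0,\tau]$, and the shares of the mixture are optimal responses. Doing this for every eligible group and period gives the required policy. \qed

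\medskip
For later use, we average \eqref{eq:layers} over $j$. For a single group of unit mass with flow $x_t$, every discount policy satisfies
\begin{equation}\label{eq:rent}
\text{benefit in period }t\;\le\;x_t\max_{i\in[n]}\E[w_t-w^{i-1}\mid w_t\ge w^i].
\end{equation}

\subsection{Proof of Proposition \ref{prop:existence}}
\label{app:existence}

Hold the time savings at their values under $x$. Put $B_g(\tau):=(1-\varepsilon)\tau\cdot q^g$ for eligible groups and $B_g(\tau):=0$ for ineligible groups. Let $\bar w:=\sum_g\pi_g\E[w\cdot\one]$, and fix $K>\bar w/(\varepsilon\min_{e,t}x_{e,t})$.

Consider a game in which each group chooses a plan $y^g$ to maximize $\E[w\cdot y^g-(\tau\cdot y^g-B_g(\tau))_+]$. A further player chooses each toll in $[0,K]$ to maximize $\tau\cdot(z-x)$, where $z:=\sum_g\pi_g\E y^g$. The strategy sets are polytopes. Each payoff is continuous, and is concave in the player's own strategy. By Kakutani's theorem, the game has a pure equilibrium. It remains to show that $z=x$.

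If $\tau_{e,t}>0$, optimality of the tolls gives $z_{e,t}\ge x_{e,t}$. If $\tau_{e,t}=0$, every user of the edge takes a full share, since $w_{e,t}>0$, and so $z_{e,t}=\bar x_e\ge x_{e,t}$. Thus $z\ge x$. Expected benefits are nonnegative, so out-of-pocket payments total at most $\bar w$. Therefore
\[
\tau\cdot x\le\tau\cdot z\le\sum_g\pi_gB_g(\tau)+\bar w\le(1-\varepsilon)\,\tau\cdot x+\bar w.
\]
It follows that $\varepsilon\,\tau\cdot x\le\bar w$, so every toll is below $K$. Optimality of the tolls then gives $z\le x$. \qed

\subsection{Proof of Proposition \ref{prop:credit}}
\label{app:credit}

Drop the group index. The user's plan $y$ and payment $p=(\tau\cdot y-B)_+$ solve the finite linear program
\[
\max_{y,p}\ \E[w\cdot y-p]\quad\text{s.t.}\quad y\text{ is a plan},\quad p(v)\ge0,\quad \tau\cdot y(v)-p(v)\le B\ \text{ for all }v.
\]
Write the optimal multiplier of the last constraint as $\P(v)\mu(v)$, and let $\mu_t:=\E[\mu\mid v_{\le r(t)}]$. Linear programming duality gives $0\le\mu\le1$, and shows that the optimal value is $A+L$, where
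\[
A:=\E\sum_t(w_t-\mu_t\tau_t)_+\cdot\one,\qquad L:=B\,\E\mu.
\]
Complementary slackness gives, for every profile $v$ in the support,
\begin{equation}\label{eq:CS}
p=\mu(\tau\cdot y-B),\qquad (w_t-\mu_t\tau_t)\cdot y_t=(w_t-\mu_t\tau_t)_+\cdot\one.
\end{equation}

\paragraph{Part 1.}
Let $s_t:=\tau_t\cdot y'_t$ be the tolls incurred by $y'$ in period $t$. Since shares lie in $[0,1]$,
\[
w\cdot y'\le\sum_t(w_t-\mu_t\tau_t)_+\cdot\one+\sum_t\mu_ts_t.
\]
Recursively, let $\hat s_t$ be the largest number in $[0,s_t]$ with $\sum_{k\le t}\mu_k\hat s_k\le\theta$. Then $\hat s_t$ depends only on $v_{\le r(t)}$, and $\sum_t\mu_t\hat s_t=\min\{\theta,\sum_t\mu_ts_t\}$. Hence
\[
\E\min\{w\cdot y',\theta\}\le A+\E\sum_t\mu_t\hat s_t.
\]
Because $\mu_t\hat s_t$ depends only on $v_{\le r(t)}$, we have
\[
\E\sum_t\mu_t^2\hat s_t=\E\Big[\mu\sum_t\mu_t\hat s_t\Big]\le\theta\,\E\mu.
\]
The Cauchy--Schwarz inequality now gives
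\[
\Big(\E\sum_t\mu_t\hat s_t\Big)^2\le\Big(\E\sum_t\hat s_t\Big)\Big(\E\sum_t\mu_t^2\hat s_t\Big)\le\frac{B}{1-\varepsilon}\,\theta\,\E\mu=\frac{\theta L}{1-\varepsilon}.
\]

\paragraph{Part 2.}
Define $M_t$ and $\uM_t$ for the CBCP equilibrium as in Appendix \ref{app:projection}. Fix $t$ and $v_{\le t}$, and let $\E'$ denote expectation over $v_{>t}$. Let $s'$ attain the maximum defining $\uM_t$. Let $\tilde y$ and $\tilde p$ be the shares and payment at the profile in which $v_t$ is replaced by $s'$. We continue to evaluate $\mu$ at the true profile. Since $0\le\mu\le1$, we have $\tilde p\ge\mu(\tau\cdot\tilde y-B)$. Together with \eqref{eq:CS} and independence, this gives
\begin{align*}
M_t&=\E'\Big[\mu B+\sum_k(w_k-\mu\tau_k)\cdot y_k\Big],\\
\uM_t&=\E'\Big[\sum_{k\ne t}w_k\cdot\tilde y_k-\tilde p\Big]\le\E'\Big[\mu B+\sum_{k\ne t}(w_k-\mu\tau_k)\cdot\tilde y_k\Big].
\end{align*}
Compare the terms with index $k$. If $r(k)<t$, then $\tilde y_k=y_k$. If $r(k)\ge t$, then $w_k$, $y_k$, and $\tilde y_k$ depend only on $v_{\le r(k)}$, so $\mu$ may be replaced by $\mu_k$ inside $\E'$. By \eqref{eq:CS}, the term with $y_k$ is then at least the term with $\tilde y_k$. Only the term $k=t$ remains, so
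\[
M_t-\uM_t\ge\E'\big[(w_t-\mu_t\tau_t)_+\cdot\one\big].
\]
Take expectations, sum over $t$, and apply \eqref{eq:uD}. \qed

\section{Section \ref{sec:hybrid} Proofs}

\subsection{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

The inequalities \eqref{eq:key} remain true with $c,d$ in place of $\Cr,\Di$. The argument that follows them gives $\Omega(c,d)\le c+3d$, and also $\Omega(c,d)\le d+2\sqrt{cd}$ when $c\le d$. This proves the upper bound.

For the lower bounds, take a single edge, a population consisting of one eligible group of unit mass, $r(t)=t$, and $\rho=0$. Let $\ell_1(z)=1+z^2$ and $\ell_2(z)=3+z^2$, so that $\Delta_t\ge1$ at all flows. We specify the flows and the laws of the $w_t$, and set $v_t=w_t/\Delta_t$. The policies that witness our lower bounds on $\OPT$ set tolls above all values. Multiplying all VoTs by a constant multiplies $\OPT$, $\Cr$, and $\Di$ by that constant. Vanishing errors in our bounds on $\Cr$ and $\Di$ therefore do not affect $\Omega$.

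\paragraph{A final period of worth $d$.}
For large $n$, let the last period have flow $n^{-2}$. Its value is $n+dn^2$ with probability $4n^{-2}$, and $n$ otherwise. This period has three properties.
\begin{enumerate}
\item[(a)] The right to buy a share $\nu$ at the unit price $n$ has expected benefit $4\nu d$. If only high-value users exercise it, it generates a flow of $4\nu n^{-2}$ per unit mass of holders.
\item[(b)] A discount policy yields at most $n^{-2}(n+dn^2)=d+o(1)$ in this period.
\item[(c)] A CBCP policy yields $o(1)$ in this period.
\end{enumerate}
The first two are immediate. For (c), the toll must be at least $n+dn^2$, or else the flow would be at least $4n^{-2}$. Paying out of pocket therefore gains nothing. Let $S\in[0,1]$ be the share that a user's remaining budget can buy. She uses at least $S$ and gains $w_TS$. Since $S$ is independent of $w_T$ and $\E S\le n^{-2}$, the expected gain is at most $n^{-2}(n+4d)=o(1)$.

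Taken alone, this period also justifies Remark \ref{rem:tiers}. A single discounted price must likewise be at least $n+dn^2$, and so yields nothing. Two tiers with $\nu=1/4$ yield $d$.

\paragraph{The bound $\Omega(c,d)\ge c+d$.}
Fix $k\ge2$. Precede a final period of worth $d$ by $m$ periods with independent values in $\{ci/k:i\in[k]\}$, where $\P(w_t\ge ci/k)=2^{1-i}$. Give each user one free trip, to be taken in any of these $m$ periods, together with the right in (a) for $\nu=1/4$.

Let $x_1,\dots,x_m$ be the flows generated by an optimal stopping rule. They sum to one. They are positive, because before period $m$ a user waits at the lowest value and travels at the highest. Waiting for the highest value is feasible, so
\[
\OPT\ge c\big(1-(1-2^{1-k})^m\big)+d.
\]
Under any policy, the gross value in the first $m$ periods is at most $c$. Hence $\Cr\le c+o(1)$ by (c). In those periods, the maximum in \eqref{eq:rent} is at most $2c/k$. Hence $\Di\le2c/k+d+o(1)$ by (b). Letting $n,m\to\infty$ and then $k\to\infty$ proves the bound.

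This also gives the claimed lower bound on $\Omega(c,d)-\max\{c,d\}$ when $c\ge d/16$, because $\min\{c,d\}\ge\frac14\min\{d,\sqrt{cd}\}$ in that range.

\paragraph{The range $c<d/16$.}
Fix $0<q\le1/16$ and take two periods. The first has flow $q$ and the values $q$, $1$, $2$, with probabilities $1-8q$, $6q$, $2q$. The second is a final period of worth $1-2q$.

Let each user choose between a free half share in period 1 and the right in (a) for $\nu=1/(4(1-2q))$, which is worth $1$. It is optimal for users with $w_1=2$ to take the first option and for all others to take the second. The resulting flows are $q$ and $n^{-2}$, and every user has expected benefit $1$. Thus $\OPT\ge1$.

In period 1, the three conditional expectations in \eqref{eq:rent} are $\E w_1\le11q$, $\frac54-q$, and $1$. With (b), this gives
\[
\Di\le\tfrac54q+1-2q+o(1)=1-\tfrac34q+o(1).
\]
Under a CBCP policy we have $\tau_1\ge2$, or else the first flow would be at least $2q$. A user's gain in period 1 is therefore at most $w_1S$, where $S:=\min\{1,B/\tau_1\}$. Each user with $w_1=q$ can secure $qS$. On the other hand, by the flow constraint and (c), these users receive a total benefit of at most $q^2+o(1)$. Hence $(1-8q)qS\le q^2+o(1)$, so $S\le2q+o(1)$. It follows that
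\[
\Cr\le22q^2+o(1).
\]
Now take $q=\frac15\sqrt{c/d}<\frac1{20}$, multiply all VoTs by $d/(1-\frac34q)$, and let $n\to\infty$. The bound on $\Di$ tends to $d$, and the bound on $\Cr$ tends to a number below $c$. Therefore
\[
\Omega(c,d)\ge d+\tfrac34qd=d+\tfrac3{20}\sqrt{cd}\ge d+\tfrac17\sqrt{cd}.
\]
This completes the proof. \qed

\section{Section \ref{sec:persistent} Proofs}

\subsection{Proof of Theorem \ref{thm:sticky}}
\label{app:sticky}

Fix an equilibrium with expected benefit $u$ and societal benefit $W$. Write $x$ and $\Delta$ for the common flow and time saving. Expectations below include the division of users among strategies. A \emph{spell} begins in period 1 and at each redraw, and lasts until the next redraw. A spell begins in period $t$ with probability $\delta_t$, where $\delta_1=1$ and $\delta_t=\delta$ for $t>1$. The expected number of spells is $N:=1+\delta(T-1)$.

\paragraph{Continuation values.}
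Let $\eta$ be a history of the user's actions before period $t$. Let $J_t(\eta,s)$ be her optimal expected gross value from period $t$ onward, minus all payments over the horizon, when her current VoT is $s\ge0$. We allow $s$ to lie outside the support of $F$. Thus $J_{T+1}(\eta,s)$ is minus the total payment, and
\begin{equation}\label{eq:bellman}
J_t(\eta,s)=\sup\Big\{s\Delta y_t+(1-\delta)J_{t+1}(\eta',s)+\delta\,\E_{s'\sim F}J_{t+1}(\eta',s')\Big\}.
\end{equation}
The supremum is over her period-$t$ actions, which determine the share $y_t$ and the next history $\eta'$. By induction, $J_t$ is convex and nondecreasing in $s$. Equilibrium actions attain the supremum at every history reached with positive probability.

Along the realized history $\eta_t$, define
\[
b_t:=J_t(\eta_t,0),\qquad h_t(s):=J_t(\eta_t,s)-b_t\ge0,\qquad a_t:=\E_{s\sim F}\,h_t(s).
\]
Evaluating \eqref{eq:bellman} at $s=0$ with the action actually taken gives $b_t\ge b_{t+1}+\delta a_{t+1}\ge b_{t+1}$. We also have $u=b_1+a_1$, $b_{T+1}\le0$, and $a_{T+1}=0$.

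Suppose a spell with VoT $s$ begins in period $t$. Let $\sigma$ be the start of the next spell, with $\sigma=T+1$ if there is none. Let $Q_t(s)$ be the expected total share used during the spell, given the past and $s$. Iterating \eqref{eq:bellman}, with the same conditioning, gives
\begin{equation}\label{eq:spell}
b_t+h_t(s)=s\Delta Q_t(s)+\E[b_\sigma+a_\sigma\mid\text{past},s].
\end{equation}
A user with any other VoT could take the same actions during the spell. Hence $\Delta Q_t(s)$ is a subgradient of $h_t$ at $s$.

\paragraph{The discount policy.}
Averaging over the past, define
\[
H(s):=\frac1T\sum_t\delta_t\,\E h_t(s),\qquad X(s):=\frac1T\sum_t\delta_t\,\E Q_t(s),
\]
where terms with $\delta_t=0$ are omitted. Spells partition the horizon, and the VoT of a spell is independent of the past and of its length. Hence $0\le X(s)\le1$ and $\E_{s\sim F}X(s)=x$. For the same reason, the expected gross value of the equilibrium is $T\Delta\,\E_{s\sim F}[sX(s)]$.

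The function $H$ is convex and nonnegative, with $H(0)=0$ and subgradient $\Delta X(s)$ at $s$. In every period, offer the zero option and the shares $X(s)$ at the prices $s\Delta X(s)-H(s)\ge0$, and set the toll above all values. It is optimal for a user with VoT $s$ to select option $s$. Each $v_t$ has distribution $F$, so this discount policy has flow $x$ and the same expected gross value as the original policy. Its expected benefit is $u^D=\sum_t\delta_t\E a_t$.

\paragraph{Bounding $u$.}
Choose $s^*$ in the support of $F$ with $\P(v_1>s^*)\le1/(2N)\le\P(v_1\ge s^*)$, and put
\[
\xi(s):=\min\{sX(s),\,s^*X(s^*)\},\qquad m:=T\Delta\,\E\xi(v_1).
\]
Since $X$ is nondecreasing, $\xi(s)=sX(s)$ for $s\le s^*$, and $\xi(s)=s^*X(s^*)$ for $s\ge s^*$.

The decrements $(b_t)_+-(b_\sigma)_+$, summed over a user's spells, equal $(b_1)_+\ge u-a_1$. Each decrement is at most $(b_1)_+\le u$. Each is also at most $b_t-b_\sigma$, whose conditional mean is at most $s\Delta Q_t(s)+\E[a_\sigma\mid\text{past},s]$ by \eqref{eq:spell}. Use the first bound for spells with $s>s^*$ and the second for all other spells. This gives
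\[
u-a_1\le uN\,\P(v_1>s^*)+m+(u^D-a_1),
\]
and therefore
\begin{equation}\label{eq:stickyu}
u\le2u^D+2m.
\end{equation}

\paragraph{Bounding $m$.}
Assume $m>0$. The plan $y'_t:=X(v_t)$ has flow $x$, and its gross value is at least $Z:=\Delta\sum_t\xi(v_t)$, which has mean $m$. The variable $\xi=\xi(v_1)$ equals its maximum with probability at least $1/(2N)$, so $\E\xi^2\le2N(\E\xi)^2$. Moreover,
\[
\operatorname{Cov}\big(\xi(v_t),\xi(v_k)\big)=(1-\delta)^{|t-k|}\operatorname{Var}\xi.
\]
Let $\kappa:=\max_t\sum_k(1-\delta)^{|t-k|}$. Then $\kappa\le T$ and $\delta\kappa\le2$, so $N\kappa\le3T$. Consequently $\operatorname{Var}Z\le6m^2$ and $\E Z^2\le7m^2$. The inequality $\min\{z,\theta\}\ge z-z^2/(4\theta)$ now gives $\E\min\{Z,5m\}\ge\frac{13}{20}m$.

Apply Proposition \ref{prop:existence} to the flows of $y'$, and Part 1 of Proposition \ref{prop:credit} with $\theta=5m$. Neither requires independence. Letting $\varepsilon\to0$, we obtain $A,L\ge0$ with $A+L\le\Cr$ and
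\[
\tfrac{13}{20}m\le A+\sqrt{5mL}\le\sqrt{(\Cr+5m)\,\Cr}.
\]
If $m>13\Cr$, the right side is less than $\frac{\sqrt{66}}{13}m<\frac{13}{20}m$, a contradiction. Thus $m\le13\Cr$.

Let $W^D\ge u^D$ be the societal benefit of the discount policy above. That policy preserves gross value, so \eqref{eq:accounting} holds for it. By \eqref{eq:stickyu},
\[
W=W^D+(1-\rho)(u-u^D)\le W^D+u^D+2m\le2\Di+26\Cr.
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:correlated}}
\label{app:correlated}

We use the conventions of Appendix \ref{app:sharp}. Fix $k\ge3$ and put $\gamma:=1/k$. With probability $\gamma$, a user is \emph{active} and has independent values in $[k]$ with $\P(w_t\ge i)=2^{1-i}$. Otherwise she has $w_t=\gamma$ in every period.

Offer each user one trip, in a period of her choice, at the price $\gamma$. Inactive users decline, and active users follow an optimal stopping rule. As in Appendix \ref{app:sharp}, the resulting flows $x_t$ are positive. They sum to $\gamma$, and $\OPT\ge\gamma(k-1)$ when $T$ is large. The maximum in \eqref{eq:rent} is at most $2$, so $\Di\le2\gamma$.

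Consider a CBCP equilibrium with these flows. Its tolls are positive, since $x_t<1$. Put $S:=\min\{1,B/\min_t\tau_t\}$. An inactive user can secure the benefit $\gamma S$, so her shares sum to at least $S$. Hence $(1-\gamma)S\le\gamma$, which gives $S\le1/(k-1)<1$. In particular, the shares that any user buys with her budget sum to at most $S$. Her benefit is therefore at most
\[
S\max_tw_t+\sum_t(w_t-\tau_t)_+.
\]
Every user with $w_t>\tau_t$ takes a full share, so $\E(w_t-\tau_t)_+\le2\,\P(w_t>\tau_t)\le2x_t$. Since $\E\max_tw_t\le\gamma(k+1)$, we obtain $\Cr\le\gamma\frac{k+1}{k-1}+2\gamma\le4\gamma$. Thus $\OPT/(\Cr+\Di)\ge(k-1)/6$, which is unbounded in $k$. \qed

\end{document}
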